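# Between Wasserstein and Gromov-Wasserstein: the path of optimal couplings for attributed graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fused Gromov-Wasserstein (FGW) distance has a parameter $\alpha$ that takes it from a Wasserstein distance on features to a Gromov-Wasserstein distance on structures. We ask **how many different couplings are met on the way**. Between two metric graphs on $n$ nodes, each of the $n!$ matchings can in turn be the only optimum. The number of couplings can also be exponential for time series and for unweighted graphs with discrete labels. For general similarity matrices its maximum is $2^{\Theta(n^2)}$. Choosing the $\alpha$ that best recovers a known matching is $\Sigma_2^p$-hard. These worst cases are fragile. For tree or Euclidean structures and separated features, Gaussian noise of level $\eta$ leaves $O(n/\sqrt\eta)$ matchings on average, in fixed dimension and on a fixed range of $\alpha$. This rate is optimal up to a power of $\log(1/\eta)$.

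## 1. Introduction

Vayer et al. (2019) compare two attributed graphs through one coupling of their nodes. Its cost gives weight $1-\alpha$ to the features and weight $\alpha$ to the structure. They identify the limits $\alpha\to0$ and $\alpha\to1$, and they show two trees for which an intermediate $\alpha$ produces a third coupling. In their experiments, $\alpha$ is selected from a logarithmic grid of 15 values.

**What lies between the two ends.** A logarithmic grid suits the *value* of FGW, which changes by a factor of at most $e^s$ when $\log\frac{\alpha}{1-\alpha}$ moves by $s$. However, it is the *coupling* that is used to align two graphs, interpret their similarity or average them. How many couplings can a grid miss, and can they all be listed? We are not aware of earlier work on this question.

**Paths of parametric problems.** Regularization paths can be exponentially long for the Lasso (Mairal & Yu, 2012) and for SVMs (Gärtner et al., 2012). The Lasso path is short (Li & Singer, 2018) in the smoothed sense of Spielman & Teng (2004). These problems are convex, whereas FGW is not. When two *linear* transport costs are interpolated, as in Thorpe et al. (2017), the number of optimal matchings can be $n^{\Omega(\log n)}$ (Carstensen, 1983) and is at most $2^{O(n)}$ (Hrubeš & Yehudayoff, 2021). Such a path therefore cannot visit all matchings when $n$ is large.

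The closest smoothed bound concerns binary problems with one arbitrary objective and one noisy linear objective. These have $O(n^2/\eta)$ Pareto optima on average (Beier et al., 2007), and this order is tight for general bounded densities (Brunsch et al., 2014).

**Contributions.** We define the FGW path in Section 2. In Section 3 we find its largest size, exactly for metrics of negative type and up to a constant in the exponent for general matrices. We then prove a nearly sharp smoothed bound, which on a fixed range of $\alpha$ is the square root of the Pareto bound. We also study the cost of tuning $\alpha$. Section 4 gives a small example, and all proofs are in Section 6.

**Notations.** $\mathcal B_n$ is the set of $n\times n$ doubly stochastic matrices. A permutation $\sigma$ is identified with its matrix. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean or Frobenius product and norm, and $\mathbf 1$ for the all-ones vector. The symbol "const" denotes a term that does not depend on the coupling.

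## 2. Optimal couplings as a path

We consider two graphs with $n$ nodes each and uniform weights. They have symmetric nonnegative structure matrices $C_1,C_2$ and features $(a_i)$, $(b_j)$. With exponent $q=2$, FGW is the minimum over couplings $\pi$ of

$$(1-\alpha)\sum_{i,j}d(a_i,b_j)^2\pi_{ij}+\alpha\sum_{i,j,k,l}|C_1(i,k)-C_2(j,l)|^2\pi_{ij}\pi_{kl}.$$

Put $P=n\pi\in\mathcal B_n$ and $t=n(1-\alpha)/\alpha$. Expanding the square shows that, for $\alpha\in(0,1)$, the optimal couplings are the maximizers of

$$\Psi_t(P)=Q(P)+t\langle W,P\rangle,\qquad Q(P)=\langle C_1P,PC_2\rangle, \tag{1}$$

where $W_{ij}=-\frac12d(a_i,b_j)^2$. We call $\langle W,P\rangle$ the *gain*. Row and column constants in $W$ do not matter. We may thus take $W_{ij}=\langle a_i,b_j\rangle$ for Euclidean features, and $W_{ij}=\frac12 1_{a_i=b_j}$ for discrete labels with the 0/1 distance.

A *path* on an interval $I\subseteq(0,1)$ is a choice of an optimal $P_\alpha$ for every $\alpha\in I$. Let $N_I$ be the **smallest number of distinct supports used by a path** on $I$, and let $N=N_{(0,1)}$. Taking the smallest number prevents ties from inflating the count. Clearly $N\le2^{n^2}$.

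A metric $C$ is of *negative type* if $z^\top Cz\le0$ whenever $\mathbf 1^\top z=0$. Tree metrics and Euclidean metrics are examples. If $C_1$ and $C_2$ are both of negative type, then $Q$ is convex on $\mathcal B_n$ (Maron & Lipman, 2018; see also Vayer, 2026). Birkhoff's theorem then gives:

$$\text{every optimal }P\text{ is a convex combination of optimal permutations.}\tag{2}$$

In that case $N\le n!$.

## 3. Complexity of the Fused Gromov-Wasserstein path

### 3.1 FGW path in the worst case

The two upper bounds above ignore the fact that $\alpha$ is a single number. The next theorem shows that this loses very little.

**Theorem 3.1 (Long paths).**

1. *For every $n\ge3$, there are two metrics of negative type and features in $\mathbb R^2$ such that each permutation is the unique optimal coupling for some $\alpha$. Thus $N=n!$. With scalar features, one can have $N\ge n!-(n-1)!$.*
2. *For $n$ divisible by 3, there are two sets of $n$ points on a line, with features in $\mathbb R^2$, such that $N\ge2^{n/3}$.*
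3. *There is $c>0$ such that, for arbitrarily large $n$, some pair of unweighted graphs with shortest-path distances and discrete labels has $N\ge2^{cn}$.*
4. *For general structure matrices and Euclidean features, the largest value of $N$ is $2^{\Theta(n^2)}$.*

Part 2 covers irregularly sampled time series, and hence weighted trees.

Part 3 is the "raw sp" setting of Vayer et al. (2019), and the data contain no large numbers. The gain of a permutation takes at most $n+1$ values there, so $n+1$ permutations would suffice if only permutations were allowed. By (2), two trees with discrete labels therefore satisfy $N\le n+1$. The exponential growth in part 3 is due entirely to the splitting of mass.

### 3.2 FGW path under noisy features

Let $\bar a_i$ and $b_j$ be arbitrary points of the unit ball of $\mathbb R^d$. We perturb only the features of the first graph:
$$a_i=\bar a_i+\eta g_i,\qquad g_i\sim\mathcal N(0,I_d)\text{ independent.}$$
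Let $B$ be the matrix with rows $b_j$. Row $i$ of $P_\alpha B$ is the mean feature to which node $i$ is sent. We use three parameters:

- $T$ is the length of the compact interval $I\subset(0,1)$ on the scale $\log\frac{\alpha}{1-\alpha}$.
- $\kappa=\mathbb E\max_j\langle g_1,b_j\rangle$, which is at most $\min(\sqrt d,\sqrt{2\log n})$.
- $\delta$ is the smallest distance between two distinct values of the $b_j$.

**Theorem 3.2 (Smoothed paths).**

1. *For arbitrary $C_1,C_2$, one can choose a path on $I$ such that the curve $\alpha\mapsto P_\alpha B$ has expected length, jumps included, at most $n\sqrt{2T\kappa(\kappa+1/\eta)}$.*
2. *If $C_1,C_2$ are of negative type, then*
$$\mathbb E\,N_I\le1+\frac n\delta\sqrt{T\kappa\left(\kappa+\frac1\eta\right)}.$$
3. *Let $\eta\le1/32$, $n\ge\log_2(1/\eta)$ and $T\ge\log3$. There is an instance of negative type with $d=1$ and $b_j\in\{\pm1\}$ such that, for an absolute constant $c>0$,*
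$$\mathbb E\,N_I\ge\frac{c\,n}{\sqrt\eta\,\log^{3/2}(1/\eta)}.$$

The dependence on the range is mild, since $I=[\alpha_0,1-\alpha_0]$ has $\sqrt T\le\sqrt{2\log(1/\alpha_0)}$. For $b_j=\pm1$ and fixed $T$, counting Pareto optima gives order $n^2/\eta$. The true order is $n/\sqrt\eta$, up to the logarithm.

### 3.3 Optimization of $\alpha$ and algorithmic solution

Given a reference permutation $\sigma^*$, the *accuracy* of $P$ is $\frac1n\sum_iP_{i\sigma^*(i)}$. Supervised tuning seeks the most accurate $\alpha$.

**Theorem 3.3 (Hardness of tuning).** *Given two rational metrics of negative type, rational scalar features and $\sigma^*$, it is $\Sigma_2^p$-hard to distinguish between the following cases:*

- *for some $\alpha\in(0,1)$, every optimal coupling has accuracy at least $0.99$;*
- *for all $\alpha\in(0,1)$, every optimal coupling has accuracy at most $0.01$.*

By (2), an NP oracle suffices to solve such an instance at a given rational $\alpha$. So, unless the polynomial hierarchy collapses, no polynomial-time procedure can tune $\alpha$, *even with free calls to an exact FGW solver*.

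**Listing the path.** For metrics of negative type, each permutation defines a line $t\mapsto\Psi_t(\sigma)$, and the method of Eisner & Severance (1976) applies. Solve at both ends of the interval, then solve where the two resulting lines meet. If this gives a strictly better value, recurse on both sides. The method outputs a path after $O(N_I)$ calls. With noisy features and fixed $T,d,\delta$, Theorem 3.2 bounds the expected number of calls by $O(n/\sqrt\eta)$ for $\eta\le1$.

## 4. Illustration on triangles

Take two triangles whose sides opposite to nodes $1,2,3$ have lengths $(3,4,6)$ and $(4,5,8)$. Give them the features
$$a=\big((0,0),(-25,-40),(-33,-168)\big),\qquad b=\big((0,0),(1,0),(0,1)\big).$$
A direct computation gives $\Psi_t(\sigma)=\text{const}+2v-tv^2$, with $v=v(\sigma)$ as in the table. The optimum is the permutation whose $v$ is nearest to $1/t$, and all six occur.

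| $\sigma$ | 321 | 312 | 231 | 132 | 213 | 123 |
|---|---|---|---|---|---|---|
| $v(\sigma)$ | 1 | 3 | 4 | 7 | 12 | 13 |
| optimal from $\alpha=$ | 0 | 6/7 | 21/23 | 33/35 | 57/59 | 75/77 |

## 5. Discussion and conclusion

The parameter of FGW can encode a whole permutation, and optimizing it is hard for the second level of the polynomial hierarchy. For structures of negative type, noise on the features reduces the path to a size that can be listed.

Our results concern global optima, not the stationary points returned by local solvers. For weighted trees, the worst case is only located between $2^{n/3}$ and $n!$. For general structures, the smoothed bound controls the length of the path but not its number of supports. We do not claim that the dependence on $T$ and $\delta$ is optimal.

## 6. Supplementary Material

### 6.1 Proofs

Throughout, we maximize the function $\Psi_t$ of (1) over $\mathcal B_n$, with $t>0$. Adding a constant to all entries of $C_1$ or $C_2$ changes $Q$ by a constant.

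#### 6.1.1 Prescribing the structure cost

**Lemma 6.1.** *Let $U,V$ be symmetric with zero diagonal. There are metrics of negative type such that $Q(\sigma)=\mathrm{const}+\sum_{i\ne k}U_{ik}V_{\sigma(i)\sigma(k)}$ for every permutation $\sigma$.*

*Proof.* Take $C_1=R(\mathbf 1\mathbf 1^\top-I)+U$, and define $C_2$ from $V$ in the same way. For large $R$ the triangle inequalities hold. Also $z^\top C_1z=-R|z|^2+z^\top Uz\le0$ when $\mathbf 1^\top z=0$, and likewise for $C_2$. The terms of $Q(\sigma)$ that contain $R$ do not depend on $\sigma$. ∎

Suppose now that $n\ge2m+1$. Split the nodes into $m$ pairs $\{(r,+),(r,-)\}$ and into singletons, one of which is called $0$. Number these classes, and let $c(i)$ be the number of the class of $i$. For $s\in\{\pm1\}^m$, let $\sigma_s$ send $(r,e)$ to $(r,es_r)$ and fix the singletons. The $\sigma_s$ are exactly the permutations that preserve $c$.

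**Lemma 6.2.** *Let $F$ be a polynomial of degree at most two on $\{\pm1\}^m$, and let $\Gamma>0$. There are metrics of negative type such that $Q(\sigma_s)=\mathrm{const}+F(s)$, while every other permutation has $Q(\sigma)\le\min_sQ(\sigma_s)-\Gamma$. For rational data they can be computed in polynomial time.*

*Proof.* Write $F=\text{const}+\sum_rh_rs_r+\sum_{r<r'}J_{rr'}s_rs_{r'}$. Define symmetric matrices $U',V'$ by the following entries, all others being zero:

- between $(r,e)$ and $(r',e')$ with $r<r'$, put $U'=J_{rr'}ee'/8$ and $V'=ee'$;
- between $(r,e)$ and $0$, put $U'=h_re/4$ and $V'=e$.

Then $\sum_{i\ne k}U'_{ik}V'_{\sigma_s(i)\sigma_s(k)}=\text{const}+F(s)$.

Let $S_{ik}=c(i)+c(k)$ for $i\neq k$, with zero diagonal. Apply Lemma 6.1 to $\Lambda S+U'$ and $\Lambda S+V'$. The coefficient of $\Lambda^2$ is $\text{const}-(n-2)\sum_i(c(i)-c(\sigma(i)))^2$. The coefficient of $\Lambda$ is the same for all $\sigma_s$, because they preserve $S$. Every other permutation thus loses at least $\Lambda^2-O(\Lambda)$. Values of $\Lambda$ and $R$ with polynomially many bits suffice. ∎

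#### 6.1.2 Paths made of permutations

Both constructions place the candidates close to a parabola. This device is classical for quadratic functions of bits; see for instance Hrubeš & Yehudayoff (2021). The task here is to produce the parabola from a product of two metrics.

*Proof of Theorem 3.1, part 1.* Choose $x,y\in\mathbb R^n$ with zero sums such that the numbers $p(\sigma)=\sum_ix_iy_{\sigma(i)}$ are distinct. Generic vectors work, because the difference of two distinct permutation matrices is nonzero and has zero row and column sums. For $i\ne k$ and $j\ne l$, put
$$U_{ik}=x_ix_k+\lambda(x_i+x_k),\qquad V_{jl}=\tfrac12(y_j-y_l)^2-\lambda(y_j+y_l).$$
Summing the product of these expressions over all $i,k$, with $j=\sigma(i)$ and $l=\sigma(k)$, gives
$$-p^2+n\lambda\sum_ix_iy_{\sigma(i)}^2-2n\lambda^2p.$$
The terms $i=k$, which must be removed, add up to $-2\lambda\sum_ix_i^2y_{\sigma(i)}-4\lambda^2p$. Take the features
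$$a_i=(x_i,\;x_i^2),\qquad b_j=\big((2n-4)\lambda^2y_j-n\lambda y_j^2,\;-2\lambda y_j\big).$$
Lemma 6.1 then gives $Q(\sigma)=\text{const}-p^2-\langle W,\sigma\rangle$, where $\langle W,\sigma\rangle=(2n-4)\lambda^2\big(p+O(1/\lambda)\big)$. At $t=1+\theta/((n-2)\lambda^2)$, with $\theta$ bounded,
$$\Psi_t(\sigma)=\text{const}-(p(\sigma)-\theta)^2+O(1/\lambda).$$
For large $\lambda$, the choice $\theta=p(\sigma)$ has $t>0$ and makes $\sigma$ the only best permutation. By (2), it is the only optimal coupling.

For scalar features, take $\lambda=0$, $a=x$ and $b=y$. Then $\Psi_t=\text{const}-p^2+tp$, so each $\sigma$ with $p(\sigma)>0$ is the unique optimum at $t=2p(\sigma)$. Choose $x$ near $(1-n,1,\dots,1)$ and $y$ near $(n-1,-1,\dots,-1)$. Then $p(\sigma)>0$ whenever $\sigma(1)\ne1$. ∎

*Proof of Theorem 3.1, part 2.* Let $n=3m$ and $w_r=2^r$. Choose $c_1,\dots,c_m$ with zero sum such that the intervals $[c_r-w_r,c_r+w_r]$ are disjoint. Both graphs have nodes $o_r,(r,+),(r,-)$ for $r\le m$. On both lines, put the nodes $o_r$ at $0$. For small $\varepsilon>0$, put $(r,e)$ at $1+\varepsilon(c_r+ew_r)$ on the first line and at $2-\varepsilon(c_r+ew_r)$ on the second.

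For $s\in\{\pm1\}^m$, let $P_s$ be the permutation
$$(r,s_r)\mapsto(r,s_r),\qquad(r,-s_r)\mapsto o_r,\qquad o_r\mapsto(r,-s_r).$$
Write $u_r=c_r+s_rw_r$, $\bar u_r=c_r-s_rw_r$ and $p=\sum_rw_rs_r$. The matched positions are $(1+\varepsilon u_r,2-\varepsilon u_r)$, $(1+\varepsilon\bar u_r,0)$ and $(0,2-\varepsilon\bar u_r)$. Summing over unordered pairs of them,
$$\tfrac12Q(P_s)=\varepsilon^2\Big(m\sum_ru_r^2-p^2\Big)+3\varepsilon\sum_{r,r'}|u_r-\bar u_{r'}|+(m-\varepsilon p)(2m+\varepsilon p).$$
The middle sum does not depend on $s$. Indeed $|u_r-\bar u_r|=2w_r$, and $|u_r-\bar u_{r'}|+|u_{r'}-\bar u_r|=2|c_r-c_{r'}|$ for $r\ne r'$. Hence
$$Q(P_s)=\text{const}-4\varepsilon^2p^2-\sum_rh_rs_r,\qquad h_r=2\varepsilon mw_r(1-2\varepsilon c_r).$$
Suppose that the gain of $P_s$ is $\text{const}+\sum_rh_rs_r$. Then at $t=1+4\varepsilon\theta/m$,
$$\Psi_t(P_s)=\text{const}-4\varepsilon^2\big((p-\theta)^2+O(\varepsilon)\big).$$
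The $2^m$ values of $p$ are distinct. We can therefore fix $\varepsilon$ so small that each $P_s$ strictly beats the other $P_{s'}$ at some $t\in[1/2,2]$.

It remains to build the features. The two matchings of the $r$-th triple form a 6-cycle. We can thus number its nodes by $k\in\mathbb Z_3$ on each side so that $s_r=+1$ is $k\mapsto k$ and $s_r=-1$ is $k\mapsto k-1$. In $\mathbb C=\mathbb R^2$, put
$$a_{r,k}=\Lambda^2r+\Lambda e^{2\pi\mathrm ik/3},\qquad b_{r,k}=\Lambda^2r+\Lambda e^{\mathrm i(2\pi k/3+\pi/3-\beta_r)},$$
where $\beta_r=O(\Lambda^{-2})$ solves $\frac{3\sqrt3}2\Lambda^2\sin\beta_r=h_r$. With $W=-\frac12d^2$, the two matchings have gain $\text{const}\pm h_r$, which is $-\frac32\Lambda^2+O(1)$. The other four bijections of the triple have gain at most $-3\Lambda^2+O(1)$. Matching nodes of different triples costs order $\Lambda^4$. For large $\Lambda$, only the $P_s$ can therefore be optimal permutations on $[1/2,2]$.

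Finally, move the points $o_r$ slightly apart. This preserves the finitely many strict inequalities used above. Line metrics are of negative type, so (2) concludes the proof. ∎

#### 6.1.3 Paths that split mass

We first build a convex program that folds its parameter repeatedly. Folding is the mechanism of depth lower bounds for neural networks (Telgarsky, 2016). Simulating a layered network by an energy with weak feedback goes back at least to Xie & Seung (2003). Let
$$A=\begin{pmatrix}4&4&-8\\-4&-4&8\\0&0&1\end{pmatrix},\qquad M=1080,\qquad x_0=(2+\tau/4,\,0,\,1).$$
For variables $x_\ell=(u_\ell,v_\ell,z_\ell)\in\mathbb R_+^3$, $1\le\ell\le L$, define
$$f_\tau(x)=\sum_{\ell=1}^L\Big(\tfrac M2|x_\ell|^2-\langle x_\ell,Ax_{\ell-1}\rangle\Big).$$
Note that $\langle x_1,Ax_0\rangle=\tau(u_1-v_1)+z_1$.

**Lemma 6.3.** *For $\tau\in[-4,4]$, $f_\tau$ has a unique minimizer on $\mathbb R_+^{3L}$, and its entries sum to less than 1. As $\tau$ varies, the minimizer takes at least $2^L$ supports.*

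*Proof.* In the sup norm, $\|A\|=16$ and $\|A^\top\|=17$. The Hessian is thus strictly diagonally dominant, so the minimizer is unique and continuous in $\tau$. With $x_{L+1}=0$, it satisfies
$$Mx_\ell=(Ax_{\ell-1}+A^\top x_{\ell+1})_+.$$
Since $16/(M-289/M)\le17/M$, backward induction gives $\|x_\ell\|\le\frac{17}M\|x_{\ell-1}\|$. This proves the bound on the sum. It also gives $\|A^\top x_{\ell+1}\|\le0.005\|x_{\ell-1}\|$.

Put $\rho_\ell=(u_\ell+v_\ell)/z_\ell$. Call a compact interval of values of $\tau$ *$\ell$-full* if $z_\ell>0$ on it and $\rho_\ell$ maps it onto $[1,3]$. The interval $[-4,4]$ is $0$-full. On an $(\ell-1)$-full interval we have $\|x_{\ell-1}\|\le3z_{\ell-1}$, so
$$\frac{Mx_\ell}{z_{\ell-1}}=\Big((4\rho_{\ell-1}-8+e_1)_+,\;(8-4\rho_{\ell-1}+e_2)_+,\;1+e_3\Big),\qquad|e_i|\le0.02.$$
Thus $z_\ell>0$. Moreover $\rho_\ell>3$ where $\rho_{\ell-1}\in\{1,3\}$, and $\rho_\ell<1$ where $\rho_{\ell-1}=2$.

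A continuous function whose image contains a compact interval maps some compact subinterval exactly onto it. Choose subintervals that $\rho_{\ell-1}$ maps onto $[1,2]$ and onto $[2,3]$. Each contains an $\ell$-full interval. On the first of these, $\rho_\ell\ge1$ forces $8-4\rho_{\ell-1}\ge0.94$, so $u_\ell=0<v_\ell$. On the second, by symmetry, $v_\ell=0<u_\ell$. By induction, all $2^L$ patterns occur. ∎

In the next two proofs, some cells of the coupling are declared *forbidden*. We write $\xi(P)$ for the mass that $P$ puts on them, and $\mathcal F$ for the face $\{\xi=0\}$ of $\mathcal B_n$.

*Proof of Theorem 3.1, part 3.* The two graphs have the same node set, made of a core, anchors and an apex $0$. The apex is adjacent to every other node.

**The core.** For each of the $3L$ scalar variables $x_g$, take a *gadget* with nodes $(g,i)$, $i\in\mathbb Z_{36}$. Within a gadget, join two distinct nodes in the first graph if their parities differ, and in the second graph if their parities agree.

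Suppose that $x_gx_{g'}$ has coefficient $A_{gg'}\ne0$ in $\langle x_\ell,Ax_{\ell-1}\rangle$, with $g$ in layer $\ell\ge2$. For $0\le r<|A_{gg'}|$, join $(g,2r)$ to $(g',2r)$ in the first graph. In the second graph, join $(g,2r)$ to $(g',2r)$ if $A_{gg'}>0$, and to $(g',2r+1)$ otherwise.

The allowed cells are the *diagonal* cells $(i,i)$ and the *shift* cells $(i,i+1)$ of each gadget, together with the diagonal cells of the anchors and the apex. A point of $\mathcal F$ puts some $x_g\in[0,1]$ on each shift cell of gadget $g$, and $1-x_g$ on each diagonal cell.

Let $K_1,K_2$ be $2I$ plus the adjacency matrices, with row and column $0$ set to zero. Let $Q_0(P)$ be the part of $\langle K_1P,PK_2\rangle$ with all four indices in the core. Within a gadget, $K_1$ and $K_2$ are circulant, with first rows $\gamma=(2,1,0,1,\dots,0,1)$ and $\gamma'=(2,0,1,0,\dots,1,0)$. On $\mathcal F$, the coefficient of $x_g^2$ in $Q_0$ is therefore
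$$36\sum_{i\in\mathbb Z_{36}}(\gamma_{i+1}-\gamma_i)(\gamma'_{i+1}-\gamma'_i)=36(2+2-34)=-M.$$
The edges between $g$ and $g'$ contribute $2|A_{gg'}|(1-x_g)(1-x_{g'})$ or $2|A_{gg'}|(1-x_g)x_{g'}$, according to the sign. So on $\mathcal F$, $Q_0$ has the same quadratic part as $-2f_\tau$. Its linear coefficients are even integers, bounded by an absolute constant.

**Labels and anchors.** Choose the labels so that $a_i=b_j$ holds exactly on these cells, which form a partial matching:

- the diagonal cells of the anchors and of the apex;
- the shift cells of the gadget of $u_1$;
- the diagonal cells of the gadget of $v_1$.

To every other allowed cell $e=(i,j)$, attach $n_e$ anchors. Apart from the apex, such an anchor is adjacent only to $i$ in the first graph and only to $j$ in the second. On $\mathcal F$ it contributes $2P_e+\text{const}$ to $Q$.

Start from $n_e=D$, a large integer, and set $t=4D+\tau/9$. On $\mathcal F$, anchors and labels together contribute $\text{const}+2\tau(u_1-v_1)$. Now change one $n_e$ per gadget by a bounded integer, so as to cancel the linear part of $Q_0$ and add $2z_1$. Then, on $\mathcal F$,
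$$Q_0(P)+2\sum_en_eP_e+t\langle W,P\rangle=\text{const}-2f_\tau(x).\tag{3}$$

**All optima lie in $\mathcal F$.** Both graphs have diameter two. If $e_0$ is the indicator vector of the apex, their distance matrices are $C_k=2\cdot\mathbf 1\mathbf 1^\top-(K_k+e_0\mathbf 1^\top+\mathbf 1e_0^\top)$. Hence
$$Q(P)=\text{const}+\langle K_1P,PK_2\rangle+2nP_{00}+2\sum_jP_{0j}(K_2\mathbf 1)_j+2\sum_iP_{i0}(K_1\mathbf 1)_i.$$
For fixed $D$ and large $L$, the row sums of $K_1,K_2$ are at most $n/2$. The last three terms then add up to at most $2n$, with equality when $P_{00}=1$.

An anchor row of $K_1$ or $K_2$ has sum 3, and all entries are at most 2. So the terms of $\langle K_1P,PK_2\rangle$ that use a forbidden cell in an anchor's row or column add up to at most $12\xi(P)$. The remaining terms are $Q_0(P)$ and, for each anchor $z$ of a cell $e$, the quantity $4P_{zz}^2+2P_{zz}P_e\le4+2P_e$. Therefore
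$$\Psi_t(P)\le\text{const}+Q_0(P)+2\sum_en_eP_e+t\langle W,P\rangle+12\xi(P),$$
with equality on $\mathcal F$.

In the two linear terms from (3), every allowed cell has coefficient $2D+O(1)$ and every forbidden cell has coefficient $0$. The allowed cells carry mass $n-\xi(P)$. The right-hand side thus equals
$$\text{const}+\Psi'(P)-(2D-12)\xi(P),$$
where $\Psi'$ is Lipschitz for the entrywise $\ell_1$ norm, with a constant independent of $D$ and $L$.

Every $P$ is within $\ell_1$ distance $O(\xi(P))$ of $\mathcal F$. Indeed, the allowed cells of a gadget form a cycle of length 72. Two consecutive cells sum to 1 minus the forbidden mass of their common row or column. For an anchor or the apex, $1-P_{zz}$ is the forbidden mass of its row.

Hence, if $D$ is a large enough absolute constant, all maximizers lie in $\mathcal F$. By (3) and Lemma 6.3, $N\ge2^L$, while $n=O(L)$. ∎

*Proof of Theorem 3.1, part 4.* Let $m=\lfloor(n-1)/18\rfloor$ and $L=m^2$. Reserve a row and a column called $0$. Among the others, select rows $1,\dots,m$ and $9m$ columns indexed by $\mathbb Z_{3m}\times\{1,2,3\}$. Store the three entries of $x_\ell$ in row $\lceil\ell/m\rceil$ and column block $\ell\bmod3m$. Forbid the other cells of this $m\times9m$ submatrix, and the off-diagonal cells of row $0$ and column $0$.

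Any $x\ge0$ with sum at most 1 extends to a point of $\mathcal F$. To see this, pad the submatrix with zero rows to a square matrix $X$, and use
$$\begin{pmatrix}X&\operatorname{diag}(\mathbf 1-X\mathbf 1)\\\operatorname{diag}(\mathbf 1-X^\top\mathbf 1)&X^\top\end{pmatrix},$$
with the identity on the remaining nodes.

Define symmetric matrices by the following entries, all others being zero:

- $C_1(r,r')=1$ when $1\le r,r'\le m$ and $|r-r'|\le1$, and $C_1(0,1)=1$;
- $C_2$ has diagonal blocks $-\frac M2I$, and blocks $\frac12A$ in positions $(\ell,\ell-1)$ modulo $3m$;
- row $0$ of $C_2$ equals $(-4,4,\frac12)$ on block 1.

Add a constant to $C_2$ to make it nonnegative. Let $W$ equal $4$ on the cell of $u_1$, $-4$ on the cell of $v_1$, $-\Lambda$ on forbidden cells and $0$ elsewhere. It is realized by taking the $a_i$ to be its rows and the $b_j$ to be the standard basis.

Layers $\ell,\ell'$ stored in equal or adjacent rows satisfy $|\ell-\ell'|<2m$. For them, $\ell-\ell'\equiv0,\pm1\pmod{3m}$ implies equality in $\mathbb Z$. Thus $\Psi_t=\text{const}-f_{4t-8}(x)$ on $\mathcal F$.

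In a Birkhoff decomposition of $P$, the permutations that use a forbidden cell have total weight at most $\xi(P)$. Replacing them by a point of $\mathcal F$ shows that $P$ is within $\ell_1$ distance $2n\xi(P)$ of $\mathcal F$. For large $\Lambda$ and $t\in[1,3]$, all maximizers therefore lie in $\mathcal F$. Lemma 6.3 gives $N\ge2^{m^2}$. ∎

#### 6.1.4 Smoothed bounds

We bound the speed of the path by the geometric mean of two quantities. One is the trace of a Hessian, controlled by Gaussian integration by parts as in Abernethy et al. (2014). The other is the rate of increase of the gain. A related balance between two kinds of progress gives square-root bounds for the simplex method (Bach & Huiberts, 2025; Bach et al., 2025).

*Proof of Theorem 3.2, parts 1 and 2.* View the features as a vector $a=\bar a+\eta g\in\mathbb R^{n\times d}$. The function
$$\Phi(Z)=\max_{P\in\mathcal B_n}\big(Q(P)+\langle Z,PB\rangle\big)$$
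is convex and Lipschitz, whatever $Q$ is. If $P$ is optimal at $t$, then $PB$ is a subgradient of $\Phi$ at $ta$.

Let $\Phi_\varepsilon$ be a mollification of $\Phi$. It is smooth and convex with bounded Hessian, and each row of its gradient lies in the convex hull of the $b_j$. With $s=\log t$, which ranges over an interval of length $T$, put
$$y(s)=\nabla\Phi_\varepsilon(e^sa),\qquad H(s)=e^s\nabla^2\Phi_\varepsilon(e^sa)\succeq0.$$
Then $y'=Ha$, and positivity gives
$$|y'|^2\le\operatorname{tr}H\cdot\langle a,Ha\rangle.\tag{4}$$
The matrix $H$ is also the Jacobian of $y$ with respect to $a$. Gaussian integration by parts therefore yields, for every $s$,
$$\mathbb E\operatorname{tr}H=\frac1\eta\,\mathbb E\langle g,y\rangle\le\frac{n\kappa}\eta.\tag{5}$$
Since $\langle a,Ha\rangle$ is the derivative of $\langle a,y(s)\rangle$,
$$\mathbb E\int\langle a,Ha\rangle\,ds\le\sum_i\mathbb E\max_{j,l}\langle a_i,b_j-b_l\rangle\le2n(1+\eta\kappa).\tag{6}$$
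Combining (4), (5) and (6) by the Cauchy–Schwarz inequality,
$$\mathbb E\int|y'|\,ds\le n\sqrt{2T\kappa(\kappa+1/\eta)}.\tag{7}$$

Fix a countable dense set $\mathcal D$ of values of $t$ in the range. Almost surely, $\Phi$ is differentiable at $ta$ for all $t\in\mathcal D$. At such points $\nabla\Phi_\varepsilon\to\nabla\Phi$, and every optimal $P$ has $PB=\nabla\Phi(ta)$. By dominated convergence, (7) bounds the expected variation of $PB$ along any fixed finite subset of $\mathcal D$. By monotone convergence, it bounds the expected variation along $\mathcal D$.

Choose optimal couplings on $\mathcal D$. At any other $t$, take a limit point of these couplings along a sequence of $\mathcal D$ tending to $t$. This limit is optimal by continuity. The variation does not increase, because any finite set of parameters can be approximated from $\mathcal D$ in the same order. This proves part 1.

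For part 2, use (2) to choose permutations on $\mathcal D$. Their limit points are also permutations. If two permutations on the path have the same $PB$, they have the same gain. They then have the same $Q$, since each is optimal somewhere, and one can replace the other. Two different values of $PB$ differ in at least two rows, so they are at distance at least $\sqrt2\delta$. Hence $N_I-1$ is at most the length divided by $\sqrt2\delta$. ∎

*Proof of Theorem 3.2, part 3.* Rescaling $C_1$ rescales $t$, so we may assume that the range contains $[1,3]$. Let $k\ge1$ be the largest integer with $8k4^k\eta\le1$. Our hypothesis gives $n\ge2k+1$. Use Lemma 6.2 with $K=\lfloor(n-1)/2k\rfloor$ blocks of $k$ signs.

Within a block, number the signs $r=1,\dots,k$ and set $b_{(r,e)}=e$ and $\bar a_{(r,e)}=e2^{-r-1}$. On singletons, set $b=1$ and $\bar a=0$. The gain of a block is $\sum_rw_rs_r$, where the $w_r\sim\mathcal N(2^{-r},2\eta^2)$ are independent. Its mean $p(s)=\sum_r2^{-r}s_r$ takes $2^k$ values in $(-1,1)$, spaced by $\Delta=2^{1-k}$.

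Take $F$ to be the sum over blocks of $-\frac12(p+2)^2$. Choose $\Gamma$ so that $6\sum_i|a_i|<\Gamma$ with probability at least $3/4$. On this event, only the $\sigma_s$ can be optimal permutations for $t\le3$. The optimal value is then, up to an affine term, a sum over blocks of convex piecewise affine functions of $t$.

Call a block *good* if $\nu=\sum_r|w_r-2^{-r}|<\Delta^2/12$. Since $\mathbb E\nu\le\frac43k\eta$, Markov's inequality shows that a block is good with probability at least $1/2$. At $t=p(s)+2$, the vector $s$ would win its block by at least $\Delta^2/2$ without noise. The noise changes each comparison by at most $6\nu$. A good block therefore has at least $2^k-1$ kinks in $(1,3)$.

Every possible kink of a block is a nonzero constant divided by a nondegenerate Gaussian variable that depends only on that block. So kinks of different blocks are almost surely distinct. Different sign vectors also have different gains almost surely. By (2), each open affine piece of the sum then has its own unique optimal coupling.

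For each block, the two events above hold together with probability at least $1/4$. Hence $\mathbb EN_I\ge K(2^k-1)/4$. Finally $K\ge(n-1)/4k$, $k\le\log_2(1/\eta)$, and $2^k>(32(k+1)\eta)^{-1/2}$ by maximality of $k$. ∎

#### 6.1.5 Tuning $\alpha$ is hard

The parameter will encode the existential variables of a formula. Encoding many bits in one scalar parameter has also been used in bilevel linear programming (Sugishita & Carvalho, 2025).

*Proof of Theorem 3.3.* Given a Boolean circuit $\varphi$, deciding whether $\exists x\,\forall y\;\varphi(x,y)=0$ is $\Sigma_2^p$-complete (Stockmeyer, 1976). Introduce one bit for each input and each gate, and call the output bit $o$. Each bit is written $(1+s_r)/2$ and uses one pair of nodes. Add copies of $o$ until they account for at least 99% of the nodes.

Let $G$ be the sum of the standard quadratic gate penalties (Boros & Hammer, 2002):

- $uv-2(u+v)z+3z$ for $z=u\wedge v$;
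- $(u+z-1)^2$ for $z=\neg u$;
- $(u-z)^2$ for a copy.

Thus $G$ is a nonnegative integer that vanishes exactly when all gates are correct. Put $p(x)=1+\sum_r2^{r-1}x_r$, and apply Lemma 6.2 to $F=o-2G-4p^2$ with $\Gamma=1$.

Write $8p=\text{const}+\sum_rw_rs_r$. For a node $i=(r,e)$, take $a_i=\Lambda c(i)+ew_r/2$ and $b_i=\Lambda c(i)+e$. For a singleton, take $a_i=b_i=\Lambda c(i)$. The gain of $\sigma_s$ is $\text{const}+8p$, and every other permutation loses at least $\Lambda^2-O(\Lambda)$. For a suitable $\Lambda$ with polynomially many bits, the other permutations are worse in both $Q$ and gain. For every $t>0$, the optimal permutations are then the maximizers of
$$o-2G-4(p(x)-t)^2.$$
A maximizer has $G=0$, since correcting the gates would gain at least 2 and lose at most 1. It therefore has $o=\max_y\varphi(x,y)$ for its own $x$. Moreover, at $t=p(x^*)$ every maximizer has $x=x^*$.

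Let $\sigma^*$ be the permutation for which all bits are zero. If $x^*$ witnesses the formula, then at $t=p(x^*)$ all optimal permutations have $o=0$, and so accuracy at least $0.99$. If there is no witness, then at every $t$ all optimal permutations have $o=1$, and so accuracy at most $0.01$. Accuracy is linear, so (2) extends both bounds to all optimal couplings. ∎
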